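\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\FF{\mathbb{F}}
\def\KK{\mathbb{K}}
\def\LL{\mathbb{L}}
\numberwithin{equation}{section}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Det}{Det}
\newcommand{\form}[2]{\langle #1,#2\rangle}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Computing the degree of Pfaffians via local search:\\
valuated linear matroid parity in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the degree in $t$ of the Pfaffian of a linear symbolic matrix
$A=A_0+A_1t^{c_1}x_1+\cdots+A_mt^{c_m}x_m$, where the $A_i$ are alternating polynomial matrices over $\KK[t]$, the summands $A_1,\ldots,A_m$ have rank two, and the weights $c_i$ are written in binary. We show that this degree can be computed in deterministic polynomial time. Hence the parity problem is polynomially solvable for valuated matroids represented by polynomial matrices. The case of constant matrices contains the weighted linear matroid parity theorem of Iwata and Kobayashi, which thereby receives a new and short proof.

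Hirai (2018) treated rank-one summands through the Dieudonn\'e determinant and asked for a refinement that captures nonbipartite matching and its generalizations. Our solution rests on a local optimality theorem. We attach $O(m^2)$ auxiliary polynomials to $A$, and prove that a substitution for the variables attains the generic degree as soon as it cannot be improved, in terms of these polynomials, by changing two coordinates. Optimality is certified by an ultrametric on the variables, which takes over the role of nested blossoms. The theorem holds for every discrete valuation. As applications, we compute the Smith--McMillan form of a mixed skew-symmetric polynomial matrix, and the greatest common divisor of the determinants of all parity bases of an integer matrix.
\end{abstract}

\section{Introduction}
A square matrix is {\em alternating} if it is skew-symmetric with zero diagonal. An alternating matrix of rank two has the form $a\wedge b:=ab^\top-ba^\top$. The subject of this paper is a linear symbolic matrix
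\begin{equation}\label{eqn:A}
A=A_0+A_1t^{c_1}x_1+\cdots+A_mt^{c_m}x_m,
\end{equation}
where $A_0,\ldots,A_m$ are alternating matrices of even size $n$ over the polynomial ring $\KK[t]$, each of $A_1,\ldots,A_m$ has rank two, $c_i\in\ZZ$, and the variables $x_i$ commute. Its Pfaffian is multilinear in $x$. With $c(X):=\sum_{i\in X}c_i$ and $x^X:=\prod_{i\in X}x_i$, we can write
\begin{equation}\label{eqn:objective}
\Pf A=\sum_{X\subseteq\{1,\ldots,m\}}\pi_X(t)\,t^{c(X)}x^X,\qquad
\deg\Pf A=\max_X\,\{\deg\pi_X+c(X)\},
\end{equation}
where $\pi_X\in\KK[t]$ and $\deg$ is the degree in $t$. Since $\det A=(\Pf A)^2$, this maximum is one half of $\deg\det A$.

Suppose that $A_0=O$ and $A_i=a_i\wedge b_i$. Then only sets of size $n/2$ occur, and $\pi_X$ is the determinant of the vectors $a_i,b_i$ $(i\in X)$. For constant vectors, deciding whether $\Pf A\ne0$ is the {\em linear matroid parity problem}, which contains nonbipartite matching and linear matroid intersection. It was solved by Lov\'asz~\cite{Lovasz80}; see \cite{GS86,HI26} for faster algorithms, and \cite{GI05,GIM03} for a general constant $A_0$. The weighted problem stayed open for more than thirty years. Iwata and Kobayashi~\cite{IK22} settled it by an intricate primal-dual algorithm, and report an independent solution by Pap.

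For polynomial vectors, the degrees of the maximal minors form a {\em valuated matroid}~\cite{DW92}, and we call (\ref{eqn:objective}) the {\em valuated linear matroid parity problem}. Its objective is no longer a sum of weights of the chosen pairs, because $\deg\pi_X$ depends on cancellations inside a determinant. For matroid intersection, the step from weights to valuations was taken by Murota~\cite{Murota96}, and it underlies the theory of mixed polynomial matrices~\cite{MurotaMatrix}. To our knowledge, the corresponding step for parity has not been taken. For $c=0$, random substitution gives a randomized algorithm, but we know of no deterministic one. For binary $c$ we know of no polynomial time algorithm of either kind.

Hirai~\cite{Hirai18} approached such questions through the degree $\deg\Det$ of the Dieudonn\'e determinant in non-commuting variables. He computed it by minimizing an L-convex function on a Euclidean building, and proved $\deg\det=\deg\Det$ for polynomial summands of rank one. In \cite[Section 5]{Hirai18} he proposed refining this framework for skew-symmetric matrices, so as to reach nonbipartite matching and its generalizations. The Dieudonn\'e determinant itself does not suffice. For the Tutte matrix of two triangles of weight $0$ joined by an edge of weight $-w<0$, we have $\deg\Det=0$ and $\deg\det=-2w$. Later work~\cite{HIOS23,OS22} showed that the non-commutative quantities describe {\em fractional} matroid parity; see \cite{Hirai26} for the size of the gap. Oki's matrix expansion~\cite{Oki23} turns a degree computation into a rank computation, but it multiplies the ranks of the summands and so leaves the class of parity problems.

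We solve the commutative problem exactly. The contributions are the following.
\begin{itemize}
\item We prove a local optimality theorem (Theorem~\ref{thm:local}). After bordering $A$ to odd size, we form polynomials $f_i$ and $g_{ij}$ from its kernel vector, where one of the $f_i$ is $\Pf A$. A substitution $z$ is measured by the degrees of the $f_i(z)$ and by the bottleneck values of the graph with edge weights $\deg g_{ij}(z)$. If no change of two coordinates improves these data, then no substitution does. As with L-convexity in \cite{Hirai18}, a local test decides global optimality, but here the search runs over substitutions instead of dual solutions.

\item We compute $\deg\Pf A$ deterministically in time polynomial in $n$, $m$, the degrees of the entries of the $A_i$, and the bit-length of $c$ (Theorem~\ref{thm:main}). There is no restriction on $A_0$ or on the characteristic. For $\KK=\QQ$ the bit complexity is polynomial too. The proof uses no earlier algorithm for matching or matroid parity. The polynomial has a large exponent, and for constant matrices it does not compete with the bound in \cite{IK22}.

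\item We obtain polynomial time algorithms for valuated linear matroid parity, for the Smith--McMillan form of a mixed skew-symmetric polynomial matrix, and for the greatest common divisor of the coefficients of $\Pf A$ when the summands are integer matrices (Section~\ref{sec:app}).
\end{itemize}

Several ingredients have precedents. Improving a substitution by local changes, guided by more information than the rank, is the idea of Geelen's matching algorithm~\cite{Geelen00}. For general summands, local changes yield approximations~\cite{BJP18,Hirai26}. Cygan, Gabow, and Sankowski~\cite{CGS15} recovered the blossoms of a weighted graph as components of threshold graphs, and our ultrametric is of the same kind. Cost scaling combined with the truncation of low-degree terms was used for $\deg\Det$ by Hirai and Ikeda~\cite{HI22}.

Section~\ref{sec:prelim} collects the algebra of alternating matrices of odd size. Section~\ref{sec:local} proves the local optimality theorem, and Section~\ref{sec:computing} turns it into an algorithm. Section~\ref{sec:app} contains the applications.

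\section{Alternating matrix}\label{sec:prelim}
\subsection{Degree}
Let $\FF$ be a field with a discrete valuation, written as a degree $\deg:\FF\to\ZZ\cup\{-\infty\}$. Thus $\deg\alpha\beta=\deg\alpha+\deg\beta$, $\deg(\alpha+\beta)\le\max(\deg\alpha,\deg\beta)$, and only $0$ has degree $-\infty$. Fix $t\in\FF$ with $\deg t=1$. The main example is $\FF=\KK(t)$. An element of degree at most $0$ is {\em proper}, and $\FF^-$ denotes the ring of proper elements.

For a polynomial $p\in\FF[x]$, let $\deg p$ be the largest degree of its coefficients. By Gauss's lemma this extends to a valuation of $\FF(x)$. The usual degree in a variable $y$ will be called the {\em $y$-degree}. A finite set $Z\subseteq\FF^-$ is {\em separated} if its elements have distinct residues in the field $\FF^-/t^{-1}\FF^-$. For $\FF=\KK(t)$, every finite subset of $\KK$ is separated. We use two facts.
\begin{description}
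\item[{\rm (G1)}] If $z$ has proper coordinates, then $\deg p(z)\le\deg p$ and $\deg p(z+x)=\deg p$.
\item[{\rm (G2)}] Let $Z$ be separated, and let $p_1,\ldots,p_k$ be nonzero polynomials whose product has $x_i$-degree less than $|Z|$ for every $i$. Then some $z$ with coordinates in $Z$ satisfies $\deg p_j(z)=\deg p_j$ for all $j$.
\end{description}
For (G2), scale each $p_j$ to degree $0$ and choose a point where the residue of the product does not vanish.

\subsection{Kernel vector}
Let $n\ge2$ be even, and let $M$ be an alternating matrix with rows and columns $0,1,\ldots,n$. Define $u=u(M)$ by $u_k:=(-1)^k\Pf M_{-k}$, where $M_{-k}$ is obtained by deleting row and column $k$. Expansion along the first row gives
\[
a^\top u=\Pf\begin{pmatrix}0&a^\top\\-a&M\end{pmatrix}.
\]
Simultaneous row and column operations on the right-hand side show that
\begin{equation}\label{eqn:kernel}
Mu=0,\qquad a^\top u(M+a\wedge b)=a^\top u(M).
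\end{equation}

Suppose $u\ne0$. Then $M$ has rank $n$, and its image is $U:=\{w\mid w^\top u=0\}$. The space $U$ carries the alternating bilinear form
\[
\form{M\xi}{M\xi'}:=\xi^\top M\xi'.
\]
For an alternating matrix $B$, let $u_B$ be the coefficient of $y$ in $u(M+yB)$. From $(M+yB)u(M+yB)=0$ we get $Bu=-Mu_B$. Hence
\begin{equation}\label{eqn:pairing}
\form{w}{Bu}=w^\top u_B\qquad(w\in U).
\end{equation}
In particular, we have the following property.
\begin{description}
\item[{\rm (POL)}] For alternating $B',B$, the value $\form{B'u}{Bu}$ is given by an integer polynomial that is bilinear in $(B',B)$ and homogeneous of total degree $n-1$ in the entries of $M$.
\end{description}

\subsection{Changing one variable}\label{subsec:one}
Let $E$ be a finite set with $|E|\ge2$. Consider an alternating linear matrix of size $n+1$ over $\FF$,
\begin{equation}\label{eqn:M}
M(x)=M_0+\sum_{i\in E}(a_i\wedge b_i)x_i.
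\end{equation}
Its kernel vector $u$ is multilinear in $x$. Define
\[
\begin{aligned}
f_i&:=a_i^\top u,&\qquad p_i&:=a_i/f_i,&\qquad p_{ij}&:=p_i-p_j,\\
q_i&:=(a_i\wedge b_i)u,& g_{ij}&:=\form{q_i}{q_j},& \mu_{ih}&:=\form{p_{ih}}{q_h}.
\end{aligned}
\]
These make sense at every point where no $f_i$ vanishes, also over an extension of $\FF$. We have $p_i^\top u=1$, so that $p_{ij},q_i\in U$. A direct calculation gives
\begin{equation}\label{eqn:basic}
a_i\wedge b_i=q_i\wedge p_i,\qquad f_if_jp_{ij}=(a_i\wedge a_j)u,\qquad \form{p_{ij}}{q_h}=\mu_{ih}-\mu_{jh}.
\end{equation}
Write $\partial_h:=\partial/\partial x_h$. By (\ref{eqn:pairing}), $g_{ij}=q_i^\top\partial_ju$ is a polynomial of $x_h$-degree at most $2$ for each $h$. By (POL), all pairings among the $q_i$ and $p_{ij}$ are polynomials divided by products of the $f_i$.

The next lemma shows that these pairings at one point determine their values along a coordinate line.
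\begin{Lem}\label{lem:move}
Let $z$ be a point where no $f_i$ vanishes, and let $z':=z+ye_h$. Mark values at $z'$ by a prime, and leave values at $z$ unmarked. Then $f_i'=\lambda_if_i$, where $\lambda_i:=1+y\mu_{ih}$. If no $\lambda_i$ vanishes, there is a linear map $\sigma:U'\to U$ that preserves the forms and satisfies
\begin{align}
\sigma(q_i')&=\lambda_iq_i-y\form{q_i}{q_h}p_{ih},\label{eqn:moveq}\\
\lambda_i\lambda_j\,\sigma(p_{ij}')&=\lambda_ip_{ij}-y\form{p_{ij}}{q_h}p_{ih}.\label{eqn:movep}
\end{align}
\end{Lem}
\begin{proof}
We have $u'=u+y\,\partial_hu$. By (\ref{eqn:kernel}), $p_h^\top\partial_hu=0$. Then (\ref{eqn:pairing}) gives $p_i^\top\partial_hu=p_{ih}^\top\partial_hu=\mu_{ih}$. Thus $f_i'=\lambda_if_i$ and $p_i'=p_i/\lambda_i$. Moreover
\[
q_i'=(q_i\wedge p_i)u'=\lambda_iq_i-y\form{q_i}{q_h}p_i.
\]
Define $\sigma(w):=w-(w^\top u)p_h$. Then (\ref{eqn:moveq}) holds, and $\sigma(p_{ij}')=p_{ih}/\lambda_i-p_{jh}/\lambda_j$. This is (\ref{eqn:movep}), since $p_{jh}=p_{ih}-p_{ij}$ and $\lambda_i-\lambda_j=y\form{p_{ij}}{q_h}$.

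Let $w\in U'$. As $a_h^\top u'\ne0$, we can write $w=M'\xi$ with $a_h^\top\xi=0$. Then $M\xi$ lies in $U$ and differs from $w$ by a multiple of $a_h$. Hence $M\xi=\sigma(w)$. The bilinear forms $M$ and $M'$ agree on the hyperplane $a_h^\top\xi=0$, so $\sigma$ preserves the forms.
\end{proof}

Apply the lemma at the point $z=x$ over $\FF(x,y)$, and compare terms of first order in $y$. This yields the identities
\begin{align}
\partial_hf_i&=\mu_{ih}f_i,\label{eqn:D0}\\
\partial_jg_{ih}&=(\mu_{ij}+\mu_{hj})g_{ih}-g_{ij}\form{p_{ij}}{q_h}+g_{hj}\form{p_{hj}}{q_i},\label{eqn:D1}\\
\partial_k\form{p_{ij}}{q_h}&=(\mu_{hk}-\mu_{jk})\form{p_{ij}}{q_h}-\form{p_{ij}}{q_k}\form{p_{ik}}{q_h}-g_{hk}\form{p_{ij}}{p_{hk}}.\label{eqn:D2}
\end{align}

\section{Local optimality}\label{sec:local}
In this section we characterize the substitutions at which all $f_i$ attain their degrees. We first introduce the certificate and state the theorem. We then prove the two main implications in turn.

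\subsection{Ultrametric and certificate}
An {\em ultrametric} on $E$ assigns an integer $\delta_{ij}=\delta_{ji}$ to each pair of distinct elements so that $\delta_{ik}\ge\min(\delta_{ij},\delta_{jk})$. Large values mean closeness. For $S\subseteq E$, let $\delta(S)$ be the minimum of $\delta_{ij}$ over the pairs in $S$, with $\delta(S):=+\infty$ for a singleton. Then
\begin{equation}\label{eqn:ultra}
\delta(S\cup T)=\min(\delta(S),\delta(T))\qquad\mbox{if $S\cap T\ne\emptyset$.}
\end{equation}
The classes of the relations ``$\delta_{ij}\ge d$'' for $d\in\ZZ$ form a laminar family, which may be thought of as the family of blossoms.

A point $z$ is {\em regular} if no $f_i(z)$ vanishes and the pairs $ij$ with $g_{ij}(z)\ne0$ form a connected graph on $E$. For regular $z$, let $\delta^z_{ij}$ be the maximum, over all paths from $i$ to $j$, of the least value of $\deg g_{hk}(z)$ on an edge $hk$ of the path. This is the smallest ultrametric with $\delta^z_{ij}\ge\deg g_{ij}(z)$ for all pairs. A pair is {\em tight} if equality holds. It is standard that the paths in a maximum spanning tree for the weights $\deg g_{ij}(z)$ attain all the values $\delta^z_{ij}$. In particular, the edges of such a tree are tight.

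A {\em label} is an element $i$ or an ordered pair $ij$ of distinct elements of $E$. In unions, a label stands for its underlying set. Given an ultrametric $\delta$, put
\[
v_i:=q_i,\qquad v_{ij}:=t^{\delta_{ij}}p_{ij},\qquad
\gamma_{S,T}:=t^{-\delta(S\cup T)}\form{v_S}{v_T}
\]
for labels $S,T$, where $\gamma_{i,i}:=0$. We call $\delta$ a {\em certificate} at $z$ if no $f_i(z)$ vanishes and every $\gamma_{S,T}(z)$ is proper, that is,
\begin{equation}\label{eqn:cert}
\deg\form{v_S}{v_T}\le\delta(S\cup T)\qquad\mbox{at $z$, for all labels $S,T$.}
\end{equation}

Fix a separated set $Z$ with $|Z|>3|E|$. Two points of $Z^E$ are {\em neighbors} if they differ in at most two coordinates. A regular point $z'$ {\em improves} a regular point $z$ if
\[
\deg f_i(z')\ge\deg f_i(z),\qquad\delta^{z'}_{ij}\ge\delta^z_{ij}\qquad(i,j\in E,\ i\ne j),
\]
and at least one of these inequalities is strict.

\begin{Thm}\label{thm:local}
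For a regular point $z\in Z^E$, the following are equivalent.
\begin{itemize}
\item[{\rm (1)}] $\deg f_i=\deg f_i(z)$ and $\deg g_{ij}\le\delta^z_{ij}$ for all distinct $i,j\in E$.
\item[{\rm (2)}] No neighbor of $z$ improves $z$.
\item[{\rm (3)}] $\delta^z$ is a certificate at $z$.
\end{itemize}
\end{Thm}
The implication (1) $\Rightarrow$ (2) follows from (G1) and the minimality of $\delta^{z'}$. The other two are proved below.

\subsection{From a certificate to global optimality}
We use the following convention. For any family $(\lambda_i)_{i\in E}$ and a label $S$, let $\lambda^S:=1$ if $S$ is a single element, and $\lambda^S:=\lambda_i\lambda_k$ if $S=ik$.

\begin{Lem}\label{lem:update}
Let $\delta$ be any ultrametric, and take the setting of Lemma~\ref{lem:move}. Then $\lambda_h=1$, and $\lambda_i=1+y\gamma_{ih,h}$ for $i\ne h$. Let $S\ne T$ be labels with first elements $i,j$, respectively. Then
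\begin{equation}\label{eqn:update}
\begin{split}
\lambda^S\lambda^T\gamma'_{S,T}={}&\lambda_i\lambda_j\gamma_{S,T}-y\,t^{d_1}\lambda_j\gamma_{S,h}\gamma_{ih,T}-y\,t^{d_2}\lambda_i\gamma_{T,h}\gamma_{S,jh}\\
&+y^2t^{d_3}\gamma_{S,h}\gamma_{T,h}\gamma_{ih,jh},
\end{split}
\end{equation}
where terms containing the symbol $hh$ are omitted, and $d_1,d_2,d_3$ are nonpositive integers determined by $\delta,S,T,h$.
\end{Lem}
\begin{proof}
By definition $\gamma_{ih,h}=\mu_{ih}$. Formulas (\ref{eqn:moveq}) and (\ref{eqn:movep}) both say that
\[
\lambda^S\sigma(v_S')=\lambda_iv_S-y\form{v_S}{v_h}\,t^{-\delta_{ih}}v_{ih},
\]
where the last term is absent if $i=h$. Pair this with the corresponding formula for $T$. We obtain (\ref{eqn:update}) with
\begin{align*}
d_1&=\delta(S\cup h)+\delta(T\cup ih)-\delta_{ih}-\delta(S\cup T),\\
d_3&=\delta(S\cup h)+\delta(T\cup h)-\max(\delta_{ih},\delta_{jh})-\delta(S\cup T),
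\end{align*}
and with $d_2$ symmetric to $d_1$. For $d_3$ we used $\delta(ih\cup jh)=\min(\delta_{ih},\delta_{jh})$.

In each of the two lines, neither of the first two terms exceeds the number subtracted next. So the first three terms together are at most the smaller of the first two. By (\ref{eqn:ultra}), the smaller one equals $\delta(S\cup T\cup h)$, which is at most $\delta(S\cup T)$.
\end{proof}

\begin{Prop}\label{prop:global}
Let $z$ have proper coordinates, and let $\delta$ be a certificate at $z$. Then $\deg f_i=\deg f_i(z)$ and $\deg g_{ij}\le\delta_{ij}$ for all distinct $i,j$.
\end{Prop}
\begin{proof}
Let $y$ be an indeterminate, and work in the valued field $\FF(y)$. Each $\lambda_i$ has degree $0$, since its constant term is $1$ and its other coefficient is proper. The right-hand side of (\ref{eqn:update}) is proper. Thus $\delta$ is a certificate at $z+ye_h$, and the degrees of the $f_i$ are unchanged. Repeat this for every $h\in E$, each time with a new indeterminate. Then $\delta$ is a certificate at $z+x$, and $\deg f_i(z+x)=\deg f_i(z)$. Now use (G1).
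\end{proof}
This proves (3) $\Rightarrow$ (1).

\subsection{From local optimality to a certificate}
We prove (2) $\Rightarrow$ (3). Assume (2), and write $\delta:=\delta^z$.
\begin{Lem}\label{lem:derivative}
Let $h\ne k$, and let $D$ be $\partial_h$ or $\partial_h\partial_k$. Then $\deg(Df_i)(z)\le\deg f_i(z)$ and $\deg(Dg_{ij})(z)\le\delta_{ij}$ for all distinct $i,j$.
\end{Lem}
\begin{proof}
For a polynomial $p$, let $\bar p(x_h,x_k)$ be obtained by fixing the other variables as in $z$. Both $p(z)$ and $(Dp)(z)$ are coefficients of $\bar p(z_h+x_h,z_k+x_k)$. By (G1), their degrees are at most $\deg\bar p$.

Suppose that the claim fails for some polynomial. List it together with all the $f_i$ and with the $g_{ij}$ on the edges of a maximum spanning tree at $z$. The restrictions $\bar p$ of the listed polynomials are nonzero. Their product has $x_h$-degree and $x_k$-degree at most $2+|E|+2(|E|-1)<|Z|$. By (G2), some neighbor $z'$ satisfies $\deg p(z')=\deg\bar p$ for every listed $p$. No $f_i$ and no tree edge loses degree, so $z'$ is regular and $\delta^{z'}\ge\delta$. The polynomial for which the claim fails gives a strict inequality. Hence $z'$ improves $z$, a contradiction.
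\end{proof}

From now on, all degrees are taken at $z$. By (\ref{eqn:D0}),
\[
\mu_{ih}=\partial_hf_i/f_i,\qquad\partial_k\mu_{ih}=\partial_k\partial_hf_i/f_i-\mu_{ih}\mu_{ik}.
\]
Also $\partial_h^2f_i=0$. So Lemma~\ref{lem:derivative} and (\ref{eqn:basic}) show that
\begin{equation}\label{eqn:P1}
\mbox{every $\form{p_{ij}}{q_h}$ and every $\partial_k\form{p_{ij}}{q_h}$ is proper.}
\end{equation}
This includes the $\mu_{ih}$. Then (\ref{eqn:D2}) shows that
\begin{equation}\label{eqn:P2}
\mbox{every $g_{hk}\form{p_{ij}}{p_{hk}}$ is proper.}
\end{equation}

Call a label {\em tight} if it is a single element or a tight pair. We first verify (\ref{eqn:cert}) for tight $S,T$. For a tight pair $ij$, we may replace $v_{ij}$ by $g_{ij}p_{ij}$ without changing any degree. Put $d:=\delta(S\cup T)$.

\smallskip
{\em Case 1: $S=i$ and $T=j$.} The inequality holds by the definition of $\delta^z$.

\smallskip
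{\em Case 2: $S=ij$ and $T=h$.} We need $\deg g_{ij}\form{p_{ij}}{q_h}\le d$. If $d=\delta_{ij}$, this follows from (\ref{eqn:P1}). Otherwise $h\notin\{i,j\}$, and (\ref{eqn:ultra}) gives $\delta_{ih}=\delta_{jh}=d$. By Lemma~\ref{lem:derivative} and (\ref{eqn:P1}), every term of (\ref{eqn:D1}) other than $g_{ij}\form{p_{ij}}{q_h}$ has degree at most $d$. Hence so does this term.

\smallskip
{\em Case 3: $S=ij$ and $T=hk$.} We need $\deg g_{ij}g_{hk}\form{p_{ij}}{p_{hk}}\le d$. If $d=\delta_{ij}$ or $d=\delta_{hk}$, this follows from (\ref{eqn:P2}). Otherwise (\ref{eqn:ultra}) shows that the four elements are distinct and that
\[
\delta_{ih}=\delta_{jh}=\delta_{ik}=\delta_{jk}=d.
\]
Apply $\partial_k$ to (\ref{eqn:D1}). The quantities $g_{ih}$, $g_{hj}$, $\partial_kg_{ih}$, $\partial_kg_{hj}$, and $\partial_k\partial_jg_{ih}$ have degree at most $d$, and their cofactors are proper by (\ref{eqn:P1}). Therefore
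\[
\deg\big((\partial_kg_{ij})\form{p_{ij}}{q_h}+g_{ij}\,\partial_k\form{p_{ij}}{q_h}\big)\le d.
\]
Since $\deg\partial_kg_{ij}\le\delta_{ij}=\deg g_{ij}$, Case 2 bounds the degree of the first summand by $d$. Hence $\deg g_{ij}\,\partial_k\form{p_{ij}}{q_h}\le d$. Now multiply (\ref{eqn:D2}) by $g_{ij}$. The first two terms on the right have degree at most $d$, by (\ref{eqn:P1}) and by Case 2 for $(ij,h)$ and $(ij,k)$. So the last term has degree at most $d$, as required.

\smallskip
It remains to remove the tightness assumption. Fix a label $T$, and suppose that (\ref{eqn:cert}) holds for $(S,T)$ whenever $S$ is tight. Let $ij$ be any pair. Take the path from $i$ to $j$ in a maximum spanning tree, and let $W$ be its vertex set. Each edge $e$ of the path is tight and has $\delta_e\ge\delta_{ij}=\delta(W)$. Orienting the edges along the path, we have $v_{ij}=\sum_et^{\delta_{ij}-\delta_e}v_e$. The pairing of the $e$-th summand with $v_T$ has degree at most
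\[
\delta_{ij}-\delta_e+\delta(e\cup T)\le\min(\delta(W),\delta(e\cup T))=\delta(W\cup T)\le\delta(ij\cup T).
\]
Thus (\ref{eqn:cert}) holds for $(S,T)$ with $S$ arbitrary. Apply this first to every tight $T$. By the skew-symmetry of the form, the hypothesis then holds for every $T$, and we apply it once more. This completes the proof of Theorem~\ref{thm:local}.\qed

\section{Computing the degree of Pfaffians}\label{sec:computing}
We return to the matrix (\ref{eqn:A}). We assume that polynomially many distinct elements of $\KK$ are available. A finite field that is too small is first replaced by an extension of logarithmic degree, which does not affect $\deg\Pf A$.

\begin{Thm}\label{thm:main}
Let $A$ be as in $(\ref{eqn:A})$, where the entries of $A_0,\ldots,A_m$ have degree at most $\ell$ and $|c_i|\le C$. There is a deterministic algorithm that computes $\deg\Pf A$ and, if $\Pf A\ne0$, a maximizer $X$ in $(\ref{eqn:objective})$. Counting each operation in $\KK$ as one step, it runs in time polynomial in $n$, $m$, $\ell$, and $\log(C+1)$. For $\KK=\QQ$, its bit complexity is polynomial in these parameters and the bit-length of the coefficients.
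\end{Thm}
The proof occupies the rest of this section. Local search alone handles small degrees. For large weights we use it inside a scaling scheme that keeps only leading terms.

\subsection{Local search algorithm}
The next lemma connects even Pfaffians to Section~\ref{sec:local}, and supplies a starting point.
\begin{Lem}\label{lem:border}
Let $B=B_0+\sum_{i=1}^m(a_i\wedge b_i)x_i$ be an $n\times n$ alternating matrix over $\FF$, where $m\ge1$, $B_0$ is nonsingular, and all $b_i\ne0$. Let $a_*:=0$, and let $b_*$ satisfy $b_*^\top B_0^{-1}b_j\ne0$ for $j=1,\ldots,m$. With $E:=\{*,1,\ldots,m\}$, define
\[
M(x):=\begin{pmatrix}0&0\\0&B_0\end{pmatrix}+\sum_{i\in E}\left(\binom{1}{a_i}\wedge\binom{0}{b_i}\right)x_i.
\]
Then $f_*=\Pf B$, and the point $0$ is regular for $M$.
\end{Lem}
\begin{proof}
Deleting row and column $0$ from $M$ leaves $B$, so $f_*=u_0=\Pf B$. At $x=0$ we have $u=\beta e_0$, where $\beta:=\Pf B_0$. Hence $f_i(0)=\beta$ and $g_{*j}(0)=\pm\beta^2b_*^\top B_0^{-1}b_j$, and these are nonzero.
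\end{proof}
We can take $b_*=(1,\alpha,\ldots,\alpha^{n-1})^\top$, since at most $m(n-1)$ values of $\alpha$ are unsuitable.

\begin{description}
\item[Local Search Algorithm]
\item[Input:] A matrix $M$ as in (\ref{eqn:M}) for which $0$ is regular, and a separated set $Z\ni0$ with $|Z|=3|E|+1$.
\item[Output:] A regular point $z\in Z^E$ at which $\delta^z$ is a certificate.
\item[Step 0:] Let $z\leftarrow0$.
\item[Step 1:] Test each neighbor of $z$ for whether it improves $z$.
\item[Step 2:] If some neighbor $z'$ does, let $z\leftarrow z'$ and go to step 1. Otherwise output $z$.
\end{description}
The algorithm is correct by Theorem~\ref{thm:local}. Suppose that $\FF=\KK(t)$, $Z\subseteq\KK$, and the entries of $M_0,a_i,b_i$ are Laurent polynomials with exponents in $[-r,r]$. Then all $\deg f_i(z)$ and $\delta^z_{ij}$ lie in an interval of length $O(nr)$, so there are $O(|E|^2nr)$ moves. Each move examines $O(|E|^4)$ neighbors. The test for a neighbor needs Pfaffians of polynomial matrices and one maximum spanning tree. Hence the running time is polynomial in $n$, $|E|$, and $r$.

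\subsection{Local search on leading terms}
When the exponents are large, the polynomials $f_i(z)$ and $g_{ij}(z)$ may have exponentially many terms. We show that a few terms of the normalized pairings $\gamma_{S,T}(0)$ are enough to run the search.

Let $\FF=\LL(t)$ for a field $\LL\supseteq\KK$, and let $Z\subseteq\KK$. An element of $\FF$ is {\em known to precision $P$} if we have all terms of degree greater than $-P$ in its expansion in descending powers of $t$. Suppose that $0$ is regular for $M$, and put $F_i:=t^{-\deg f_i(0)}f_i(0)$. For integers $s\ge0$ and $P\ge1$, an {\em $(s,P)$-sketch} of $M$ consists of
\begin{itemize}
\item an ultrametric $\delta\le\delta^0$ such that $\deg\gamma_{S,T}(0)\le s$ for all labels $S,T$,
\item the integers $\deg f_i(0)$, and
\item all $F_i$ and all $\gamma_{S,T}(0)$ to precision $P$.
\end{itemize}
Here $\delta^0$ is $\delta^z$ for $z=0$, and the integers are stored in binary. If $s=0$, then $\delta$ is a certificate at $0$, so the sketch gives $\deg f_i$ by Proposition~\ref{prop:global}.

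In the next two lemmas, the number of operations on elements of $\LL$ and on stored integers is polynomial in $n$, $|E|$, $s$, and $P$. Define
\[
\varphi_i(x):=f_i(x)/f_i(0),\qquad\Gamma_{S,T}(x):=\varphi^S(x)\,\varphi^T(x)\,\gamma_{S,T}(x).
\]
By (\ref{eqn:basic}) and (POL), these are polynomials of total degree less than $n$ in $x$.

\begin{Lem}\label{lem:evaluate}
Suppose that an $(s,P)$-sketch is given, and let $z\in Z^E$. Then all $\varphi_i(z)$ and $\Gamma_{S,T}(z)$ have degree at most $sn$, and can be computed to precision $P-sn$.
\end{Lem}
\begin{proof}
Replace every $b_i$ by $t^{-s}b_i$ and $\delta$ by $\delta-s$, and mark the resulting quantities by a tilde. Then $\tilde M(x)=M(t^{-s}x)$ and $\tilde v_S(x)=t^{-s}v_S(t^{-s}x)$. Hence
\[
\tilde\varphi_i(x)=\varphi_i(t^{-s}x),\qquad\tilde\gamma_{S,T}(x)=t^{-s}\gamma_{S,T}(t^{-s}x).
\]
In particular, the $\tilde\gamma_{S,T}(0)$ are proper and known to precision $P$.

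Let $\eta$ be an indeterminate. Move from $0$ to $\eta z$ one coordinate at a time, using $f_i'=\lambda_if_i$ and (\ref{eqn:update}) with $y=\eta z_h$. By induction, all $\tilde\varphi_i$ and $\tilde\gamma_{S,T}$ stay in the power series ring $\FF^-[[\eta]]$. Indeed, each $\lambda_i$ has constant term $1$, and so is a unit of this ring. We can therefore carry out the calculation modulo the ideal $(t^{-P},\eta^n)$. Now $\tilde\varphi_i(\eta z)$ and $\tilde\Gamma_{S,T}(\eta z)$ have $\eta$-degree less than $n$. So all their coefficients are proper, and we obtain them to precision $P$. Finally put $\eta=t^s$, and use $\varphi_i(z)=\tilde\varphi_i(t^sz)$ and $\Gamma_{S,T}(z)=t^s\tilde\Gamma_{S,T}(t^sz)$.
\end{proof}

\begin{Lem}\label{lem:refine}
From an $(s,P)$-sketch of $M$ with $P>4sn$, we can compute a point $z\in Z^E$ and a $(0,P-4sn)$-sketch of $M(z+x)$.
\end{Lem}
\begin{proof}
We simulate the local search. Every point $z$ that it accepts satisfies $\deg\varphi_i(z)\ge0$ and $\delta^z\ge\delta^0\ge\delta$. For a neighbor $z'$, Lemma~\ref{lem:evaluate} gives $\varphi_i(z')$ and $\Gamma_{i,j}(z')=t^{-\delta_{ij}}g_{ij}(z')$ to positive precision. So we learn each of their degrees, or learn that it is negative.

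Reject $z'$ if some $\deg\varphi_i(z')$ is negative. Otherwise discard the pairs with $\deg g_{ij}(z')<\delta_{ij}$, and compute the bottleneck values of the remaining graph. If $z'$ is regular and $\delta^{z'}\ge\delta$, no tight pair has been discarded, and the result is $\delta^{z'}$. In every other case some computed value is less than $\delta_{ij}$, and $z'$ is correctly rejected. Thus the simulation is exact. Lemma~\ref{lem:evaluate} also gives $\deg\varphi_i(z)\le sn$ and $\delta^z\le\delta+sn$. Hence there are at most $|E|^2sn$ moves.

Let $z$ be the output. The new sketch uses the certificate $\delta^z$. Its normalized pairings are
\[
t^d\,\Gamma_{S,T}(z)/(\varphi^S(z)\varphi^T(z)),
\]
where $d$ is a known integer, and $d\le2sn$ because $0\le\delta^z-\delta\le sn$. Each $1/\varphi_i(z)$ is proper and known to precision $P-sn$. Also $\Gamma_{S,T}(z)$ has degree at most $sn$ and is known to precision $P-sn$. So the displayed element is known to precision $P-4sn$. The remaining data come from $f_i(z)=f_i(0)\varphi_i(z)$.
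\end{proof}

\subsection{Cost-scaling algorithm}
Scaling the weights must leave the polynomial entries untouched. We therefore rename the indeterminate inside $A_0,\ldots,A_m$ as $\theta$, and keep $t$ for the weights. The goal is still to maximize $\deg\pi_X+c(X)$, where $\deg\pi_X$ now means the $\theta$-degree.

We prepare the input in two steps. First, for $i\ge1$ choose a nonzero entry $\beta$ of $A_i$, in position $(k,l)$ say. Then $\beta A_i=a_i\wedge b_i$, where $a_i,b_i$ are the $k$-th and $l$-th columns of $A_i$. Replace $A_i$ by $\beta A_i$, and subtract the $\theta$-degree of $\beta$ from $c_i$. The value of every set $X$ is unchanged. All entries now have $\theta$-degree at most $2\ell$, so every finite value lies in $[-R,R]$, where $R:=n\ell+\sum_i|c_i|$.

Second, add the {\em auxiliary} summands $e_{2k-1}\wedge e_{2k}$ $(k=1,\ldots,n/2)$, with new variables and weight $-2R-1$. A set containing one of them has value less than $-R$. Hence the optimum is unchanged if $\Pf A\ne0$, and is less than $-R$ otherwise. From now on, $m$ includes the auxiliary summands.

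Let $N$ be the least integer with $2^N>\max_i|c_i|$, and let $c_i^{(k)}:=\lfloor c_i/2^k\rfloor$. Put
\[
L:=2\ell(n+1),\qquad P:=8n+2+(4n+2)L.
\]
The algorithm follows a sequence of matrices $M$, but after step 0 it stores only their sketches. Until step 3, the coefficient field is $\LL=\KK(\theta)$, so that $\deg\theta=0$.

\begin{description}
\item[Cost-Scaling Algorithm for $\deg\Pf$]
\item[Input:] The prepared summands $A_i(\theta)$ and weights $c_i$.
\item[Output:] The maximum of $\deg\pi_X+c(X)$.
\item[Step 0:] Let $k\leftarrow N$, and let $J$ be the sum of the auxiliary summands. Apply Lemma~\ref{lem:border}, with $b_*\in\KK^n$, to $A_0+t^{-1}J+\sum_i(a_i\wedge t^{c_i^{(N)}}b_i)x_i$ to obtain $M$. Run the local search exactly, replace $M(x)$ by $M(z+x)$, and compute a $(0,P)$-sketch.
\item[Step 1:] If $k=0$, go to step 3. Otherwise substitute $t^2$ for $t$, multiply $b_i$ by $t^{\varepsilon_i}$ for $i\ne*$, where $\varepsilon_i:=c_i^{(k-1)}-2c_i^{(k)}\in\{0,1\}$, and let $k\leftarrow k-1$.
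\item[Step 2:] Apply Lemma~\ref{lem:refine} with $s=2$, replace $M(x)$ by $M(z+x)$, and truncate the sketch to precision $P$. Go to step 1.
\item[Step 3:] Substitute $\theta=\kappa t$ for a new indeterminate $\kappa$, and let $\LL\leftarrow\KK(\kappa)$. Apply Lemma~\ref{lem:refine} with $s=L$, and output the integer $\deg f_*(0)$ of the resulting sketch.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em The sketches are available.} In step 0, the Pfaffian of $A_0+t^{-1}J$ contains the term $t^{-n/2}$, so Lemma~\ref{lem:border} applies. All $c_i^{(N)}$ lie in $\{0,-1\}$, so the exact search takes polynomial time.

In step 1, substituting $t^2$ for $t$ and doubling $\delta$ turns a $(0,P)$-sketch into a $(0,2P)$-sketch. Rescaling the $b_i$ leaves $M(0)$ and the $f_i(0)$ unchanged, and multiplies each $\gamma_{S,T}(0)$ by $1$, $t$, or $t^2$. It does not decrease $\delta^0$. We thus have a $(2,2P-2)$-sketch. Step 2 then yields precision $2P-2-8n\ge P$.

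Consider step 3. Before the substitution, the elements $F_i$ and $G_{S,T}:=F^SF^T\gamma_{S,T}(0)$ are proper and known to precision $P$. By (POL), they lie in $\KK[\theta][t,t^{-1}]$ and have $\theta$-degree at most $L$. For any nonzero element of this kind, the substitution $\theta=\kappa t$ raises the degree by an amount between $0$ and $L$, because distinct monomials remain distinct. This applies also to the unknown lower parts of $F_i$ and $G_{S,T}$.

After the substitution, therefore, $F_i$ has degree in $[0,L]$, $G_{S,T}$ has degree at most $L$, and both are known to precision $P-L$. This determines the new $\deg f_i(0)$. The quotient $\gamma_{S,T}(0)$ has degree at most $L$ and is known to precision $P-2L$. No $\deg g_{ij}(0)$ decreases, so $\delta\le\delta^0$ still holds. We obtain an $(L,P-2L)$-sketch, and $P-2L>4Ln$ as required.

\smallskip
{\em The output is correct.} Steps 0--2 maintain the relation
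\[
f_*(x)=\Pf\Big(A_0(\theta)+\sum_{i=1}^mA_i(\theta)\big(\zeta_i+t^{c_i^{(k)}}x_i\big)\Big)
\]
for some $\zeta_i\in\KK[t,t^{-1}]$ with $\deg\zeta_i\le c_i^{(k)}$. Initially $\zeta_i=t^{-1}$ for the auxiliary summands, which have $c_i^{(N)}=-1$, and $\zeta_i=0$ for the others. A translation by $z\in Z^E$ adds $z_it^{c_i^{(k)}}$ to $\zeta_i$, and step 1 preserves the bound since $\varepsilon_i\ge0$. The $\zeta_i$ do not involve $\theta$, so the bound survives step 3. By Proposition~\ref{prop:global}, the output is $\deg f_*$. By (G1), this is the degree of $\sum_X\pi_X(\kappa t)t^{c(X)}x^X$, which is the desired maximum.

To find a maximizer, set the variables to zero one by one, undoing any change that lowers the degree. Each surviving variable occurs in every remaining monomial of top degree. Hence the survivors form a maximizer $X$.

\smallskip
{\em The coefficients stay small.} The number of operations in $\LL$ is polynomial, and the stored degrees have polynomial bit-length. It remains to bound the sizes of the elements of $\LL$ that occur. For $\KK=\QQ$, clear the denominators of the input, and choose $Z$ and $\alpha$ among small integers.

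We always discard terms beyond the guaranteed precision. Every stored series is then an initial part of the exact expansion of some $t^dG/H$. Here $G$ and $H$ are products of boundedly many values of the polynomials $f_i$ and $\form{B'u}{Bu}$. Each entry of a matrix at which these are evaluated is a sum of polynomially many terms, because a phase adds one multiple of each summand to the constant part. Thus, whatever the exponents of $t$, the degrees of $G$ and $H$ in $\theta$ (or $\kappa$) and $\eta$ are polynomially bounded. For $\KK=\QQ$, their coefficients are integers, and the sum of their absolute values has polynomial bit-length.

Normalize $G$ and $H$ to polynomials in $t^{-1}$ and $\eta$. Then $H$ has a nonzero constant term $H_0\in\LL$; when $\eta$ occurs, this holds because the $\tilde\varphi_i$ are units of $\FF^-[[\eta]]$. A coefficient of $G/H$ of total order $j$ equals $H_0^{-j-1}$ times a signed sum of $2^{O(j)}$ products of $j+1$ coefficients of $G$ and $H$. Only polynomially bounded $j$ occur, so every stored coefficient has polynomial size. Finally, each new series arises from stored ones by a substitution or by a bounded number of sums, products, and inversions of truncated series. The intermediate values therefore have polynomial size as well.
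\end{proof}

\begin{Rem}
The number of arithmetic operations can be made independent of $C$. The algorithm of Frank and Tardos~\cite{FT87} replaces $(c,1)$, in strongly polynomial time, by an integer vector $(\bar c,\bar c_0)$ with two properties. Its bit-length is polynomial in $n,m,\ell$, and its inner product with any integer vector of $l_1$-norm at most $2m+2n\ell+1$ has the same sign as that of $(c,1)$. In particular $\bar c_0>0$. If $X$ has a larger value than $Y$ and both are finite, then
\[
(\bar c(X)-\bar c(Y))/\bar c_0+\deg\pi_X-\deg\pi_Y>1/2.
\]
Hence every maximizer for the summands $A_i(t^{2m})$ and the weights $\lfloor2m\bar c_i/\bar c_0\rfloor$ is a maximizer for the original problem.
\end{Rem}

\section{Applications}\label{sec:app}
\subsection{Valuated linear matroid parity}
Let $B=(a_1\ b_1\ \cdots\ a_m\ b_m)$ be an $n\times2m$ matrix over $\KK[t]$. For $|X|=n/2$, let $B[X]$ consist of the columns $a_i,b_i$ with $i\in X$. The set $X$ is a {\em parity base} if $B[X]$ is nonsingular. Since $\Pf\sum_i(a_i\wedge b_i)x_i=\sum_X\det B[X]\,x^X$, Theorem~\ref{thm:main} gives the following.
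\begin{Cor}
A parity base maximizing $\deg\det B[X]+c(X)$ can be found, or shown not to exist, in deterministic polynomial time.
\end{Cor}
For constant $B$ this is the polynomial solvability of weighted linear matroid parity~\cite{IK22}. If the $a_i$ are supported on the first $n/2$ rows and the $b_i$ on the others, it is valuated matroid intersection~\cite{Murota96} for two valuated matroids given by polynomial matrices.

The free term $A_0$ covers delta-matroids too. Let $Q$ be a $2m\times2m$ alternating matrix over $\KK[t]$, and let $Q[X]$ be its principal submatrix on the indices $2i-1,2i$ $(i\in X)$. Then $\Pf Q[X]$ is the coefficient of $\prod_{i\notin X}x_i$ in $\Pf(Q+\sum_i(e_{2i-1}\wedge e_{2i})x_i)$. So we can also maximize $\deg\Pf Q[X]+c(X)$ in polynomial time. For constant $Q$, a randomized pseudo-polynomial algorithm was given in \cite{KW24}.

\subsection{Mixed skew-symmetric polynomial matrix}
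A {\em mixed skew-symmetric polynomial matrix} is a sum $Q(t)+T(t)$ of two alternating polynomial matrices, where $Q$ has coefficients in $\KK$ and the nonzero coefficients of $T$ above the diagonal are distinct variables. It has the form (\ref{eqn:A}). The case without $t$ arises from electrical networks with gyrators; see \cite[Section 7.3]{MurotaMatrix} and \cite{GI05}.

Recall that a matrix is {\em biproper} if it and its inverse have proper entries. The {\em Smith--McMillan form} of a nonsingular matrix is the unique diagonal matrix with entries $t^{\alpha_1},\ldots,t^{\alpha_n}$, $\alpha_1\ge\cdots\ge\alpha_n$, that is reached by biproper row and column transformations.
\begin{Cor}
The Smith--McMillan form of a nonsingular matrix $(\ref{eqn:A})$ over $\KK(x)(t)$ can be computed in deterministic polynomial time.
\end{Cor}
\begin{proof}
Let $\omega_k$ be the largest degree of the Pfaffian of a principal submatrix of size $2k$, with $\omega_0:=0$. Each such Pfaffian of $SAS^\top$ is a combination of those of $A$, with minors of $S$ as coefficients. So $\omega_k$ is invariant under biproper congruence. Eliminate rows and columns simultaneously, always pivoting on an entry of largest degree. This is a biproper congruence to a block diagonal matrix with alternating $2\times2$ blocks. Hence $\alpha_{2k-1}=\alpha_{2k}=\omega_k-\omega_{k-1}$.

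Let $Y$ be an $n\times(n-2k)$ matrix of new variables. Then
\[
\Pf\begin{pmatrix}A&Y\\-Y^\top&O\end{pmatrix}=\sum_{|I|=2k}\pm\Pf A_I\,\det Y_{\bar I},
\]
where $A_I$ is the principal submatrix on $I$ and $Y_{\bar I}$ consists of the rows outside $I$. Different sets $I$ contribute different monomials, so the degree is $\omega_k$. The bordered matrix again has the form (\ref{eqn:A}), and Theorem~\ref{thm:main} applies.
\end{proof}
In particular, consider a linear differential-algebraic equation whose coefficient matrix is mixed skew-symmetric. Its index $1-\alpha_n$ can be computed deterministically. This is the counterpart of the application to mixed polynomial matrices in \cite[Section 5.2]{Hirai18}.

\subsection{Integer matrix}
Theorem~\ref{thm:local} applies equally to $p$-adic valuations, and all primes can be treated together without factoring. The {\em content} of an integer polynomial is the greatest common divisor of its coefficients. It extends multiplicatively to rational polynomials.
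\begin{Cor}
Let $A=A_0+\sum_{i=1}^mA_ix_i$, where the $A_i$ are alternating integer matrices and $A_1,\ldots,A_m$ have rank two. The content of $\Pf A$ can be computed in deterministic polynomial time. In particular, so can the greatest common divisor of $\det B[X]$ over all parity bases $X$ of an integer matrix $B$.
\end{Cor}
\begin{proof}
By Theorem~\ref{thm:main}, we either find that $\Pf A=0$ or find $X$ with $\pi_X\ne0$. In the latter case, $\Pf(A_0+y\sum_{i\in X}A_i)$ has leading coefficient $\pi_X$, so it is nonzero for some $y\in\{0,\ldots,n/2\}$. An integer translation preserves the content. We may thus assume that $A_0$ is nonsingular, and form $M$ over $\QQ$ by Lemma~\ref{lem:border}.

Let $\eta$ be an indeterminate. For a prime $p$, define the degree of a polynomial in $\QQ[\eta]$ as minus the exponent of $p$ in its content. This makes $\QQ(\eta)$ a valued field, and $Z:=\{0,\eta,\eta^2,\ldots,\eta^{3|E|}\}$ is separated for every $p$. All values met by the local search have polynomial size, so it stops after polynomially many moves. At its output $z$, the contents of $f_*(z)\in\ZZ[\eta]$ and of $\Pf A$ contain the same power of $p$.

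Only the primes dividing $r_0:=|\Pf A_0|$ matter. If $r_0>1$, run the search with $r=r_0$ in place of $p$. Write each nonzero content that occurs as $r^k\rho$, where the numerator and denominator of $\rho$ are prime to $r$. If this is impossible, a gcd computation gives a proper factorization $r=r'r''$, and we start again with $r'$ and with $r''$. There are at most $2\log_2r_0$ runs. A completed run is a valid run for every prime factor of $r$. The content of $\Pf A$ divides $r_0$ and the content of every $f_*(z)$. It therefore equals the greatest common divisor of $r_0$ and the contents of $f_*(z)$ at the outputs of the completed runs.
\end{proof}

\end{document}
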